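# An $nm^{1+o(1)}+O(n^{2.53})$ time algorithm to repair an infeasible network by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares repair of an infeasible network is the change of lower and upper bounds that restores feasibility with the smallest weighted sum of squares. Let $n$ and $m$ be the numbers of nodes and arcs. For arbitrary real bounds and polynomially bounded positive integer weights, we compute this repair exactly by a deterministic strongly polynomial algorithm that runs in $nm^{1+o(1)}+O(n^{2.53})$ time. The best earlier strongly polynomial bound known to us is $O(m^4\log m)$, from Végh's algorithm for general quadratic flows. When $m\ge n^{1.53}$, our bound is within a factor $m^{o(1)}$ of the $O(mn)$ strongly polynomial bound for merely testing feasibility. We also prove that, with unit weights, this one repair is within a factor $\sqrt m$ of the best repair under every symmetric norm, and within $4n^{2/3}$ if there are no parallel arcs. In the worst case, no choice of a single repair improves these factors by more than a constant.

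*Keywords:* Network flows; Least infeasible flows; Quadratic flows; Strongly polynomial algorithms

## 1. Introduction

Let $G=(N,A)$ be a weakly connected directed network with $n\ge2$ nodes, $m$ arcs and no loops. Each arc $e$ has real bounds $l_e\le u_e$. For a vector $f$ on the arcs, let $\partial f_i$ be the net outflow of $f$ at node $i$. A flow $x$ is *feasible* if

$$\partial x=0,\qquad (conservation)\tag{1}$$
$$l\le x\le u.\qquad (boundedness)\tag{2}$$

If there is no feasible flow, some bounds must be changed. We call any $x$ satisfying (1) a *repair*. The changes that it requires are given by its *violation*

$$v_e(x)=\max\{x_e-u_e,0\}-\max\{l_e-x_e,0\}.$$

Given positive weights $w_e$, the *least-squares repair problem* is

$$\text{Minimize }\Big\{\sum_{e\in A}w_e\,v_e(x)^2\ \Big|\ \partial x=0\Big\}.\tag{3}$$

Throughout, the weights are integers with $1\le w_e\le W\le m^{O(1)}$. Nothing is assumed about the size of the bounds. Time means the number of arithmetic operations and comparisons.

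Feasibility can be tested by one maximum flow computation, for which the best published strongly polynomial bound in general networks is $O(mn)$ [3,4,5]. McCormick [2] studied least infeasible flows under many measures of infeasibility. For integer bounds at most $U$, Ghiyasvand [1] gave an $O(mn\log(nU))$-time scaling algorithm that detects infeasibility and also estimates the cost of repair. That work suggests two questions. Can an exactly optimal repair be found about as fast as infeasibility is detected, with no dependence on $U$? How well can a single repair estimate the cost when the modeler's measure of cost is not known?

For the measure (3), the first question concerns a convex quadratic flow problem. Scaling algorithms for such problems [6,7] are weakly polynomial. The algorithm of [9] reaches high accuracy in almost-linear time, but the accuracy needed to identify the exact solution depends on the sizes of the bounds. Végh [8] gave a strongly polynomial algorithm with running time $O(m^4\log m)$. His algorithm allows arbitrary coefficients, but we know of no better strongly polynomial bound for (3), even with unit weights.

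In this paper, we solve (3) in $nm^{1+o(1)}+O(n^{2.53})$ time (Theorem 10). For $m=\Theta(n^2)$, this lowers the exponent of $n$ from $8$ to $3+o(1)$. For $m=O(n)$, it lowers it from $4$ to $2.53$. We answer the second question for symmetric norms (Theorems 12 and 13). The unit-weight least-squares repair approximates all of them at once, and its worst-case ratio is optimal up to a constant.

The optimal violations are determined by node potentials. Our algorithm does not discover the status of the arcs one at a time. It discovers the *order of the potentials*, which takes at most $n-1$ splits of the node set. Between two splits, it must decide a feasibility problem with real data. We show that the information gained in one of these problems stays valid in all later ones. Together they therefore cost about as much as a single one.

Several ingredients come from earlier work.

- Fixing information from an approximate solution goes back to Tardos [10], and the use of an exact trial solution follows Végh [8].
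- Splitting level sets is the idea of Fujishige's decomposition algorithm [11]. There the parts become independent, while here they remain coupled.
- Abundant arcs and compact networks are due to Orlin [3]. We add transitive arcs as in [5].
- Lemma 5 uses lazy inverse updates as in [12], and Lemma 6 uses iterative refinement as in [13].

Section 1.1 lists some applications. Section 2 gives an electrical formulation and the known procedures that we use. Section 3 presents the framework of the algorithm, and Section 4 shows how a split is produced. Section 5 treats other measures of cost. An example is given in Section 6, and Section 7 concludes.

### 1.1. Applications of the repair problem

(a) *Distribution systems.* Suppose that (1) is replaced by prescribed supplies and demands with sum zero. Choose a flow $x^0$ on a spanning tree that meets them, and subtract $x^0$ from both bounds. This gives a problem of the form (3) with the same violations. Its solution tells how to revise the limits on the routes when the demands cannot be met.

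(b) *Estimating the cost of repair.* A modeler may charge for the total change, the largest change, or the sum of the $k$ largest changes. By Theorem 12, one unit-weight solution of (3) gives an upper and a lower bound on the optimal cost for each of these measures.

## 2. The circuit formulation and the known procedures

We use the following results.

**Theorem 1.**

*(a) [14] In a network with $s$ arcs whose capacities, costs and supplies are integers of absolute value at most $M\ge2$, an integral minimum cost flow can be found deterministically in $s^{1+o(1)}\log^2M$ time.*

*(b) [15] The reachability matrix of a graph on $n$ nodes can be maintained under $k$ arc insertions in $O(n(k+n))$ total time, reporting each pair when it becomes reachable.*

*(c) [16,17] An $n\times n^{0.529}$ matrix can be multiplied by an $n^{0.529}\times n$ matrix in $O(n^{2.058})$ time. A nonsingular $n\times n$ matrix can be inverted in $O(n^{2.38})$ time.*

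Following Minty [18], we view (3) as an electrical problem. Fix a node $r$. A *potential* is a vector $\pi\in\mathbb R^N$ with $\pi_r=0$. It defines the *current*

$$y(\pi)_e=(\pi_i-\pi_j)/w_e,\qquad e=i\to j\in A.$$

Let $L$ be the Laplacian matrix, so that $L\pi=\partial y(\pi)$. For a node vector $a$, write $a(S)=\sum_{i\in S}a_i$.

A *circuit* consists of supplies $b\in\mathbb R^N$ with $b(N)=0$ and a set of *free arcs* on $N$. Each free arc has a capacity $\kappa\in[0,\infty]$ and is called *finite* or *infinite* accordingly. The problem associated with a circuit is

$$\text{Minimize }\Big\{E(y)=\tfrac12\sum_{e\in A}w_ey_e^2\ \Big|\ \partial z+\partial y=b,\ 0\le z\le\kappa\Big\},\tag{4}$$

where $y$ is a vector on $A$ and $z$ is a flow on the free arcs.

The *initial circuit* has $b=-\partial l$ and a free copy of each $e\in A$ with capacity $u_e-l_e$. For this circuit, (4) is equivalent to (3) through $x=l+z+y$, and at an optimum $y=v(x)$.

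A *state* is a pair $(z,\pi)$ with $0\le z\le\kappa$ such that, for every free arc $e=i\to j$,

$$\pi_i>\pi_j\ \Rightarrow\ z_e=\kappa_e<\infty,\qquad \pi_i<\pi_j\ \Rightarrow\ z_e=0.\tag{5}$$

Its *error* is $\|b-\partial z-L\pi\|_1$. A state with error zero is a *solution*. These are the optimality conditions of (4), with $y=y(\pi)$. Since $G$ is connected, (4) is feasible, so a solution exists. Since $E$ is strictly convex, all solutions have the same current and hence the same potential. We call it *the potential of the circuit* and denote it by $\pi^*$.

The next lemma is a proximity result of the kind used in [7,8].

**Lemma 2.** *If $(z,\pi)$ is a state with error $\varepsilon$, then some solution $(z^*,\pi^*)$ satisfies*

$$\|z^*-z\|_\infty\le\varepsilon,\qquad \|y(\pi^*)-y(\pi)\|_\infty\le\varepsilon.$$

**Proof.** Take any solution, and decompose $(z^*-z,\ y(\pi^*)-y(\pi))$ into conformal paths and cycles. The paths carry $\varepsilon/2$ in total.

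Put $\zeta=\pi^*-\pi$, and consider a step from $i$ to $j$ on one of the cycles. If it uses an arc of $A$, then $\zeta_i>\zeta_j$. If it uses a free arc in either direction, then (5) gives $\pi^*_i\ge\pi^*_j$ and $\pi_i\le\pi_j$. Thus $\zeta_i\ge\zeta_j$, with equality only if $\pi_i^*=\pi_j^*$.

Around a cycle, all these inequalities are equalities. So the cycles use only free arcs whose ends have the same value of $\pi^*$. Subtracting the cycles from $z^*$ leaves a solution with the stated bounds. □

To *saturate* a finite arc $i\to j$ of capacity $\kappa$ means to delete it, subtract $\kappa$ from $b_i$, and add $\kappa$ to $b_j$. We write $i\rightsquigarrow j$ if there is a path of infinite arcs from $i$ to $j$. By (5), $\pi^*$ is nondecreasing along such a path.

**Lemma 3.** *The following operations do not change the potential of a circuit.*

*(a) If $\pi_i^*\le\pi_j^*$, add an infinite arc $i\to j$.*

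*(b) For a finite arc $i\to j$, delete it if $i\rightsquigarrow j$, and otherwise saturate it if $j\rightsquigarrow i$.*

*(c) If $\pi_i^*>\pi_j^*$, delete all free arcs $j\to i$ and saturate all free arcs $i\to j$.*

**Proof.** Take a solution. In (a), give the new arc zero flow. In (c), by (5), the deleted arcs carry no flow, and the arcs $i\to j$ are finite and full.

For (b), let $z$ be the flow on the arc. If $i\rightsquigarrow j$ and $z>0$, then $\pi_i^*=\pi_j^*$. So $\pi^*$ is constant on the path, and we move the $z$ units to that path. If $j\rightsquigarrow i$ and $z<\kappa$, then $\pi^*$ is again constant on the path. We fill the arc and return $\kappa-z$ units along the path. In the remaining cases, the arc already has the required flow. □

## 3. The repair algorithm

From now on, $\pi^*$ is the potential of the initial circuit. The algorithm changes the circuit only by the operations of Lemma 3. It also maintains a partition of $N$ into *blocks*, with two properties.

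- (P1) Every free arc has both ends in the same block.
- (P2) Of any two blocks, one has all its values of $\pi^*$ larger than all those of the other.

At first, $N$ is the only block. A *class* is a strongly connected component of the infinite arcs. Each class lies in one block, and $\pi^*$ is constant on it.

The *trial potential* $\pi^0$ is the potential that is constant on each block and satisfies

$$(L\pi^0)(C)=b(C)\quad\text{for every block }C.\tag{6}$$

Its existence and uniqueness are shown in Lemma 5. Put $d=b-L\pi^0$. Operations (a) and (b) inside a block do not change the sums $b(C)$, so they do not change $\pi^0$. They may change $d$.

Let $H$ be the network obtained from the free arcs by contracting each class $X$ to a node with supply $d(X)$. For a flow $z$ within the capacities of $H$, define

$$\varepsilon(z)=\sum_X|d(X)-\partial z(X)|,\qquad \varepsilon^*=\min_z\varepsilon(z).$$

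The infinite arcs inside a class can move all its imbalance to one node. By (P1), condition (5) is vacuous for $\pi^0$. Hence *every such $z$ extends to a state $(z,\pi^0)$ with error $\varepsilon(z)$*. In particular, if $d(X)=0$ for every class, then $\pi^0=\pi^*$.

The framework is shown in Fig. 1. Every round except the last splits a block, so there are at most $n$ rounds.

```
The repair algorithm
  Begin
    Form the initial circuit, with N as the only block;
    Repeat                                          (a round)
      Compute the trial potential π⁰;
      Repeat
        If d(X) = 0 for every class X then go to Finish;
        Run the procedure of Fig. 2;                (a phase)
      until a block has been split;
    Finish:
      In the initial circuit, find z with 0 ≤ z ≤ u − l
        and ∂z = −∂l − Lπ⁰;
      Output x = l + z + y(π⁰);
  End.
```

**Fig. 1.** The repair algorithm.

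The next lemma says that a large value of $\varepsilon^*$ forces a visible gap inside a block.

**Lemma 4.** *Some block contains nodes $i,j$ with $\pi_i^*-\pi_j^*\ge\varepsilon^*/(2m)$.*

**Proof.** Let $\Gamma$ be the largest difference of $\pi^*$ inside a block. Take a solution $(z^*,\pi^*)$ and put $\zeta=\pi^*-\pi^0$. Then $L\zeta=d-\partial z^*$. Since $w_e\ge1$,

$$\varepsilon^*\le\|L\zeta\|_1\le2\|y(\zeta)\|_1\le2\sqrt{m\,\zeta^TL\zeta}.$$

Let $\bar\zeta$ be equal on each block to the minimum of $\zeta$ there, so that $0\le\zeta-\bar\zeta\le\Gamma$. By (P1) and (6), $(L\zeta)(C)=0$ for every block $C$. Hence $\bar\zeta^TL\zeta=0$, and

$$\zeta^TL\zeta\le(\zeta-\bar\zeta)^TL(\zeta-\bar\zeta)\le m\Gamma^2.$$

Thus $\varepsilon^*\le2m\Gamma$. □

**Lemma 5.** *The trial potential exists and is unique. Given the sums $b(C)$, the trial potentials of all rounds can be computed in $O(n^{2.53})$ total time.*

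**Proof.** Give the blocks distinct labels from $\{1,\dots,n\}$. Let $P$ be the $n\times n$ incidence matrix of nodes and labels, and let $Z$ be the diagonal matrix with ones at the unused labels. Let $\beta$ contain the sums $b(C)$, with zeros at the unused labels. Obtain $L'$ from $L$ by adding $1$ to the entry $(r,r)$. Consider the system

$$L'\pi-f=0,\qquad \pi-Pp=0,\qquad P^Tf+Zp=\beta\tag{7}$$

in the unknowns $\pi,f,p$. Its matrix $M$ is nonsingular, because $P^TL'P+Z$ is positive definite. Summing the last equations over the used labels gives $\pi_r=0$. Hence (7) expresses exactly the conditions on $\pi^0$.

When a block is split, give a new label to its smaller part. Each node is relabeled at most $\log_2n$ times, so $O(n\log n)$ entry changes are made to $M$ in total. Each split changes only two entries of $\beta$.

We store the inverse of an earlier matrix $M_0$ and its product with the current right-hand side. This product is updated in $O(n)$ time per split. If $M$ differs from $M_0$ in $q$ entries, then $M=M_0+UV^T$, where $U$ and $V$ have $q$ columns with one nonzero entry each. Woodbury's identity gives

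$$M^{-1}=M_0^{-1}-M_0^{-1}U\,(I+V^TM_0^{-1}U)^{-1}\,V^TM_0^{-1}.\tag{8}$$

Put $k=\lceil n^{0.529}\rceil$. If $q\le k$, we use (8) to solve (7) in $O(nk+k^{2.38})=O(nk)$ time. If $q>k$, we evaluate (8) in full and set $M_0=M$. Since $q=O(n)$, this takes $O((q/k)n^{2.058})$ time by Theorem 1(c).

Including the first inversion, the total time is

$$O\big(n^{2.38}+n^2k+(n\log n/k)\,n^{2.058}\big)=O(n^{2.53}).\qquad\square$$

## 4. Producing a split using the trial potential

At the start of a phase, define the *scale* $\sigma$ as the maximum of all values $|d(X)|$ and all finite capacities. Put

$$K=60m^2,\qquad \tau=\sigma/K^2,\qquad \theta=12m\tau.\tag{9}$$

Round the finite capacities of $H$ down, and its supplies toward zero, to multiples of $\tau$. The phase begins by computing a maximum flow from the positive to the negative rounded supplies.

A finite arc is *large* if its capacity is at least $\tau$. A class is *active* if $|d(X)|\ge\tau$ or if it contains an end of a large arc. Let $c$ be the number of active classes. After rounding, the other classes have no supply, and all their arcs of positive capacity are infinite. So the maximum flow can also be computed in the *compact network*. Its nodes are the active classes. Its arcs are the large arcs, together with an infinite arc $X\to Y$ whenever $X\rightsquigarrow Y$.

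We use the compact network if $c^2\le m$, and $H$ otherwise. For the resulting flow $z$, a pair $(i,j)$ is *abundant* if some arc $e=i\to j$ has $\kappa_e-z_e>\theta$, or some arc $e=j\to i$ has $z_e>\theta$. Here $\kappa_e$ is the capacity before rounding. An infinite arc of the compact network is regarded as joining one chosen node of each of its two classes.

```
A phase
  Begin
    Compute σ, τ, θ and a maximum flow z for the rounded data;
    If ε(z) ≥ θ then
    Begin
      Approximate π* − π⁰ to within τ/n at every node;
      Sort the approximate values inside each block;
      Split a block at the largest gap between consecutive values;
      Apply Lemma 3(c) to the arcs between the two parts;
    End
    Else
    Begin
      For each abundant pair (i,j), in turn,
        add an infinite arc i → j unless already i ⇝ j;
      Apply Lemma 3(b) to every finite arc to which it applies;
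    End;
  End.
```

**Fig. 2.** A phase of the repair algorithm.

There are never more than $m$ finite arcs. A finite arc that gives an abundant pair is removed in the same phase, so it causes at most two insertions. Every other insertion reverses an infinite path and merges classes. Hence at most $2m+n-1\le3m$ infinite arcs are ever inserted, and the circuit always has at most $4m$ free arcs. We also use $n\le2m$ below.

We first show how the approximation in Fig. 2 is computed.

**Lemma 6.** *Consider a circuit with at most $4m$ free arcs, at most $m$ of them finite. Suppose that its supplies and finite capacities are at most $\sigma$ in absolute value, and that $\sigma/\eta\le m^{O(1)}$. Then its potential can be approximated to within $\eta$ at every node in $m^{1+o(1)}$ time.*

**Proof.** Rescale the data so that $\eta=8nmW^2$. Round the finite capacities down to integers. Round the supplies down at all nodes other than $r$, and adjust $b_r$ so that their sum is zero. All finite data are now integers of size $m^{O(1)}$.

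Take a solution of the unrounded circuit and truncate its free flow to the new capacities. This gives a state of the rounded circuit with error at most $2m+2n\le6m$. By Lemma 2, the optimal current $\hat y$ of the rounded circuit differs from that of the unrounded one by at most $6m$ on each arc.

We approximate $\hat y$. Start with $z=0$ and an integral $y$ that routes the supplies on a spanning tree. Let $R=m^{O(1)}$ be a power of two with $R\ge\max\{1,\sqrt{2E(y)}\}$. Let $\psi$ be the piecewise linear function that agrees with $t^2/2$ at $0,\pm1,\pm2,\pm4,\dots,\pm R$. It is convex and satisfies

$$t^2/2\le\psi(t)\le t^2+1/8\qquad(|t|\le R).\tag{10}$$

In one iteration, we find an integral solution of

$$\text{Minimize }\Big\{\sum_ew_e\big(y_e\xi_e+\psi(\xi_e)\big)\ \Big|\ \partial z+\partial\xi=b-\partial y,\ 0\le z\le\kappa,\ \|\xi\|_\infty\le R\Big\}\tag{11}$$

and replace $y$ by $y+\xi$. With one arc for each linear piece and doubled costs, (11) is an integer minimum cost flow problem with $O(m\log m)$ arcs. The infinite arcs have cost zero, so their capacities can be replaced by the sum of all finite capacities and absolute supplies. Theorem 1(a) applies.

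By (10), $E(y+\xi)-E(y)$ is at most the optimal value of (11). The choice $\xi=0$ is feasible, so $E$ never increases. In particular, $\|y\|_\infty$ and $\|\hat y\|_\infty$ are at most $R$. By convexity, $\xi=(\hat y-y)/2$ is feasible too. By (10), its cost is at most $\frac12(E(\hat y)-E(y))+mW/8$.

Thus an iteration takes the gap $g=E(y)-E(\hat y)$ to at most $g/2+mW/8$. After $O(\log m)$ iterations, $g\le2mW$. The optimality of $\hat y$ gives $\frac12\|y-\hat y\|_2^2\le g$. So $y$ differs from the optimal current of the unrounded circuit by at most $6m+2\sqrt{mW}\le8mW$ on each arc.

Finally, define a potential by $\pi_i-\pi_j=w_ey_e$ on the arcs $e=i\to j$ of a spanning tree. It is off by at most $nW\cdot8mW=\eta$ at each node. □

The next two lemmas treat the two cases of Fig. 2.

**Lemma 7.** *If $\varepsilon(z)\ge\theta$, then the phase splits a block in $m^{1+o(1)}$ time and preserves (P1), (P2) and the potential of the circuit.*

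**Proof.** By the max-flow min-cut theorem, $z$ minimizes the total absolute imbalance for the rounded data. Rounding the supplies changes the imbalance of any flow by at most $n\tau$. Truncating a flow to the rounded capacities changes it by at most $2m\tau$. Hence

$$\varepsilon(z)\le\varepsilon^*+2n\tau+2m\tau\le\varepsilon^*+6m\tau.$$

So $\varepsilon^*\ge6m\tau$. By Lemma 4, the values of $\zeta=\pi^*-\pi^0$ on some block have range at least $3\tau$.

By (P1), $\zeta$ and $\pi^*$ have the same differences across all free arcs. Therefore $\zeta$ is the potential of the circuit with the current free arcs and with supplies $d$. It remains so if the supply of each class is moved to one of its nodes, since the infinite arcs inside the class can carry the difference. All finite data of this circuit are at most $\sigma$ in absolute value. Lemma 6 therefore approximates $\zeta$ to within $\eta=\tau/n$.

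On the block found above, the approximate values have range at least $(3n-2)\eta$. So the largest gap between consecutive values exceeds $2\eta$. In the block containing this gap, every node above the gap has a larger value of $\pi^*$ than every node below it. This proves (P2) and justifies the use of Lemma 3(c), which restores (P1). □

**Lemma 8.** *If $\varepsilon(z)<\theta$, then the phase preserves (P1), (P2) and the potential of the circuit, and the new scale is at most $\sigma/K$.*

**Proof.** If the compact network was used, temporarily add its infinite arcs to the circuit. By Lemma 3(a), this does not change $\pi^*$. Now $z$ extends to a state with error less than $\theta$.

Let $(i,j)$ be abundant. By Lemma 2, some solution has positive residual capacity from $i$ to $j$. Hence $\pi_i^*\le\pi_j^*$ by (5), and Lemma 3(a) justifies the insertion. All inserted arcs lie inside blocks, and the blocks do not change.

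Every finite arc with capacity greater than $2\theta$ gives an abundant pair and is removed. It remains to bound the new supplies.

Consider the arcs of the network in which $z$ was computed, together with any other finite arcs, on which $z=0$. There are at most $4m$ of them. Put $z'_e=\kappa_e$ if $e$ was saturated in this phase, and $z'_e=0$ otherwise. We claim that $|z_e-z'_e|\le\theta$ whenever $e=i\to j$ joins two different new classes.

*Case (8-1): $e$ was saturated.* Then $j\rightsquigarrow i$. If $\kappa_e-z_e>\theta$, then also $i\rightsquigarrow j$ at the end of the phase, a contradiction.

*Case (8-2): $e$ was not saturated.* Suppose that $z_e>\theta$. Then $j\rightsquigarrow i$ at the end of the phase. So $e$ is either an infinite arc or a finite arc that was deleted. In both cases $i\rightsquigarrow j$, a contradiction.

The new supply of a new class $X$ is $d(X)-\partial z'(X)$. By the claim, its absolute value is at most

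$$\varepsilon(z)+4m\theta\le5m\theta=K\tau=\sigma/K.\qquad\square$$

The scale may increase when a new round begins. The following count does not depend on this, because a removed finite arc never returns and a class is never divided.

**Lemma 9.** *The whole algorithm has $O(m)$ phases. The networks in which their maximum flows are computed have total size $O(mn)$.*

**Proof.** An *event* is the removal of a finite arc or the merging of two classes. There are at most $m+n$ events, and each involves at most two classes.

Call a phase *early* if at least three more phases follow it in its round. There are at most $3n$ other phases, and each uses a network of size $O(m)$.

Consider an early phase with parameters $\sigma$ and $\tau$. By Lemma 8, after this phase and the next two, the scale is at most $\sigma/K^3<\tau$. So during these three phases, each of its large arcs is removed. Also, each class with $|d(X)|\ge\tau$ is merged or has its supply changed. Within a round, the latter happens only when an incident arc is saturated.

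Thus every active class is involved in an event during these three phases. Charge it to the first such event. An event receives at most two charges from each of three phases. Hence $\sum c\le6(m+n)$, where the sum is over all early phases. Since $c\ge1$, there are $O(m)$ early phases.

A phase with $a$ large arcs uses a network of size $O(c^2+a)$. This includes the case $c^2>m$, in which $H$ is used. Each finite arc is large in at most three early phases, and $c^2\le nc$. The total size is therefore $O(mn)$. □

**Theorem 10.** *For arbitrary real bounds and positive integer weights at most $m^{O(1)}$, the repair algorithm solves (3) exactly in $nm^{1+o(1)}+O(n^{2.53})$ time. It is deterministic, and on rational input all its numbers have polynomial size.*

**Proof.** By Lemmas 7–9, the algorithm reaches its last step with $\pi^0=\pi^*$. The required flow $z$ then exists, and it is found by one maximum flow computation in $O(mn)$ time [3,4]. The output satisfies (1), and $|v_e(x)|\le|y(\pi^*)_e|$ for every arc. So it is optimal.

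In units of $\tau$, the rounded data of each phase are integers of size $m^{O(1)}$. Each rounding, here and in Lemma 6, is done by binary search with $O(\log m)$ comparisons. By Theorem 1(a) and Lemma 9, the maximum flows of all phases take $nm^{1+o(1)}$ time. By Lemma 7, so do all the splits. The trial potentials take $O(n^{2.53})$ time by Lemma 5, and computing $d$ takes $O(m)$ time per round.

We maintain reachability by Theorem 1(b), in $O(mn)$ total time. Infinite arcs deleted at a split can be left in this structure. Indeed, $\pi^*$ is nondecreasing along them, so by (P2) a path that leaves a block never returns to it. We simply ignore pairs in different blocks. When a pair becomes reachable, we inspect the finite arcs between its two nodes and merge classes if necessary.

The finite arcs are kept in a list sorted by capacity. A phase then needs $O(n)$ further time, plus time proportional to the size of its network. This proves the time bound.

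Every supply $b_i$ is a signed sum of $O(m)$ input bounds. The numbers in Lemma 5 arise from multiplying and inverting matrices whose entries have polynomial size. Each stored inverse is the inverse of a matrix of (7), so sizes do not accumulate. The rounded flows and approximate potentials are used only to choose arcs and splits, and their values never enter the circuit. Hence all numbers have polynomial size. □

With the randomized minimum cost flow algorithm of [19, Theorem 2.1] in place of Theorem 1(a), the first term becomes $O(mn\log^{O(1)}m)$ in expectation. Without fast matrix multiplication, evaluating (8) in every round makes the second term $O(n^3\log n)$.

## 5. Estimating other costs of repair

In this section all weights are $1$, and $y^*$ is the violation of a least-squares repair. A norm on $\mathbb R^A$ is *symmetric* if it is unchanged by permuting coordinates or changing their signs.

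Approximating all such measures at once was studied by Goel and Meyerson [20]. When $l=u$, the vector $y^*$ depends linearly on the bounds, and the question becomes one about electrical routing [21,22]. We reduce the general, nonlinear case to the linear case in contractions of $G$.

For a partition $\mathcal P$ of $N$, let $T_{\mathcal P}$ be the space of currents of potentials that are constant on each part. Let $\Pi_{\mathcal P}$ be the orthogonal projection onto $T_{\mathcal P}$. Let $\phi$ be the *conductance* of $G$. This is the minimum, over all cuts, of the number of crossing arcs divided by the smaller of the degree sums of the two sides. Put

$$\rho=\min\big\{\sqrt m,\ \ 4n^{2/3},\ \ 2(1+\ln m)/\phi\big\},\tag{12}$$

where the middle term is included only if $G$ has no parallel arcs. The argument for the last term follows [22].

**Lemma 11.** *For every partition $\mathcal P$, every symmetric norm and every $f\in\mathbb R^A$, we have $\|\Pi_{\mathcal P}f\|\le\rho\|f\|$.*

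**Proof.** It suffices to show that each column of $\Pi_{\mathcal P}$ has $\ell_1$-norm at most $\rho$. Indeed, $\Pi_{\mathcal P}$ is symmetric, so the absolute values of its entries, divided by $\rho$, then form a doubly substochastic matrix. Such a matrix is a convex combination of subpermutation matrices, and these do not increase a symmetric norm.

Let $t=y(\pi)$ be the column of an arc $e_0$. Then $\|t\|_2\le1$, which gives $\|t\|_1\le\sqrt m$.

For $a$ strictly between the extreme values of $\pi$, let $D_a$ be the set of arcs with exactly one end in $S_a=\{i\mid\pi_i>a\}$. The set $S_a$ is a union of parts, so $t$ and the unit flow on $e_0$ have the same net outflow from it. This outflow is positive, and hence

$$\sum_{e\in D_a}|t_e|=1.\tag{13}$$

Suppose that there are no parallel arcs, and put $h=n^{-2/3}/2$. The arcs with $|t_e|\ge h$ contribute at most $1/h$ to $\|t\|_1$. Every other arc has the potentials of both ends in some band $[qh,(q+2)h)$ with $q$ an integer. Let $n_q$ be the number of nodes in this band, so that $\sum_qn_q=2n$. The band contains at most $n_q^2$ arcs. Integrating (13) over the band shows that their values $t_e^2$ sum to at most $2h$. By the Cauchy–Schwarz inequality,

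$$\|t\|_1\le1/h+\sum_qn_q\sqrt{2h}=4n^{2/3}.$$

For the last bound, extend $\pi$ linearly along each arc. Let $V(a)$ be the sum over all arcs of the fraction of the arc lying above level $a$. This function is nonincreasing. By (13) and the Cauchy–Schwarz inequality, for almost all $a$ in the range of $\pi$,

$$-V'(a)=\sum_{e\in D_a}\frac1{|t_e|}\ge|D_a|^2.$$

Also $|D_a|\ge\max\{1,\ \phi\min\{V(a),m-V(a)\}\}$. Therefore

$$\|t\|_1=\int|D_a|\,da\le\int_0^m\frac{dV}{\max\{1,\phi\min\{V,m-V\}\}}\le\frac{2(1+\ln m)}{\phi}.\qquad\square$$

**Theorem 12.** *With unit weights, $\|y^*\|\le\rho\,\|v(x)\|$ for every repair $x$ and every symmetric norm. Thus the optimal cost of repair under that norm lies between $\|y^*\|/\rho$ and $\|y^*\|$.*

**Proof.** For $0\le\lambda\le1$, define the bounds

$$l^\lambda=(1-\lambda)l+\lambda\min\{l,x\},\qquad u^\lambda=(1-\lambda)u+\lambda\max\{u,x\}.$$

Let $y^\lambda$ be the least-squares violation for these bounds. Then $y^0=y^*$ and $y^1=0$. A solution for one value of $\lambda$ becomes a state with small error for any nearby value, after its free flow is adjusted to the new bounds. So $y^\lambda$ is continuous in $\lambda$ by Lemma 2.

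For an ordered partition $\mathcal P$, let $I_{\mathcal P}$ be the set of $\lambda$ for which the optimal potential is constant on each part and strictly decreasing along the order. By (5), this means that there are such a potential $\pi$ and a vector $f$ with

$$l^\lambda\le f\le u^\lambda,\qquad \partial(f+y(\pi))=0,$$

where $f=u^\lambda$ on arcs leading to a later part and $f=l^\lambda$ on arcs leading to an earlier part. These conditions are convex in $(\lambda,f,\pi)$. So the nonempty sets $I_{\mathcal P}$ partition $[0,1]$ into finitely many intervals.

On $I_{\mathcal P}$, the vector $y^\lambda$ lies in $T_{\mathcal P}$, and the circulation $f+y^\lambda$ is orthogonal to $T_{\mathcal P}$. Hence $y^\lambda=-\Pi_{\mathcal P}f$. This projection depends only on the arcs between different parts. On those arcs, $f_e$ is affine in $\lambda$ with slope at most $|v_e(x)|$ in absolute value.

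By Lemma 11, the derivative of $y^\lambda$ has norm at most $\rho\|v(x)\|$ in the interior of each interval. Integrating from $0$ to $1$ proves the theorem. □

**Theorem 13.** *There are arbitrarily large networks without parallel arcs in which every repair exceeds the optimum, in either the $\ell_1$-norm or the $\ell_\infty$-norm, by a factor that is both $\Omega(\sqrt m)$ and $\Omega(n^{2/3})$.*

**Proof.** Arrange the nodes in layers. There is a node $s$, a layer of $k^2$ nodes, then $k^2$ layers of $k$ nodes, another layer of $k^2$ nodes, and a node $t$. Join every node to every node of the next layer by an arc with bounds $[0,0]$. Add an arc $t\to s$ with bounds $[1,1]$. Then $n=\Theta(k^3)$ and $m=\Theta(k^4)$.

The zero flow has total violation $1$. Sending one unit evenly through the layers and back along $t\to s$ gives largest violation $1/k^2$.

Now let $x$ be any repair. If $x_{ts}\le1/2$, its largest violation is at least $1/2$. Otherwise, more than $1/2$ crosses between each two consecutive layers, so its total violation is at least $k^2/2$. In either case, one of the two ratios is at least $k^2/2$. □

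By comparison, keeping only the largest violation small, as the scaling in [1] does, can overestimate the total violation by a factor $\Omega(m)$. To see this, replace the layers by three disjoint paths of length $q$. The smallest possible largest violation is $1/4$. Any repair within twice this value has total violation at least $q/2$, while the optimum is at most $1$.

## 6. Example

Take three nodes, unit weights and a number $0<\gamma<10^{-9}$. The arcs and their bounds are

$$1\to2:\ [0,1],\qquad 1\to3:\ [0,2],\qquad 2\to3:\ [0,2-\gamma],\qquad 3\to1:\ [6,8].$$

Let $r=3$. The initial supplies are $b=(6,0,-6)$.

*Round 1.* There is one block, and $\pi^0=0$. At most three of the six units can be routed, so the first phase produces a split. The approximate potential is close to $(1,0,0)$, and the new blocks are $\{1\}$ and $\{2,3\}$. The free arcs $1\to2$ and $1\to3$ are saturated, and $3\to1$ is deleted. This gives $b=(3,1,-4)$.

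*Round 2.* Now $\pi^0=(1,0,0)$, $d=(0,2,-2)$ and $\sigma=2$. The arc $2\to3$ carries almost all of the supply, so $\varepsilon(z)<\theta$ and the pair $(3,2)$ is abundant. We add an infinite arc $3\to2$ and saturate $2\to3$. Then $d=(0,\gamma,-\gamma)$. The scale has dropped from $2$ to $\gamma$ in one phase, however small $\gamma$ is. In the next phase nothing can be routed, and $\{2,3\}$ is split.

*Round 3.* All blocks are single nodes, and $\pi^0=\pi^*=(1+\gamma/5,\ 3\gamma/5,\ 0)$. The optimal repair is

$$x_{12}=x_{23}=2-2\gamma/5,\qquad x_{13}=3+\gamma/5,\qquad x_{31}=5-\gamma/5.$$

Thus $u_{12}$, $u_{13}$ and $u_{23}$ are raised by $1-2\gamma/5$, $1+\gamma/5$ and $3\gamma/5$, respectively, and $l_{31}$ is lowered by $1+\gamma/5$.

## 7. Conclusion

For polynomially bounded positive integer weights, we reduced the strongly polynomial time bound for least-squares repair from $O(m^4\log m)$ to $nm^{1+o(1)}+O(n^{2.53})$. With unit weights, the same repair estimates the cost under every symmetric norm, with a worst-case ratio that is optimal up to a constant.

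Two questions remain open. The first is whether the term $n^{2.53}$, which comes only from the trial potentials, can be removed for sparse networks. The second is whether a similar bound holds for arbitrary weights, which are covered by [8] but not by our theorem.
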